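\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=2.7cm,right=2.7cm,top=3.0cm,bottom=3.0cm]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\SR}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tp}{^\intercal}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Var}{Var}
\allowdisplaybreaks

\begin{document}

\title{\bf The computational complexity of dynamic mean--variance portfolio selection with no-shorting constraints and unknown investment opportunity sets}
\author{Claude}
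\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider continuous-time mean--variance portfolio selection when the market price of risk is one of finitely many equally likely, bounded, piecewise constant functions of time, and must be inferred from prices while trading. If shorting is allowed, the efficient frontier admits a randomized polynomial approximation scheme. We prove that if shorting is prohibited then, even with one stock, approximating the frontier over $T$ periods within a factor $\exp(T^\gamma)$ is PSPACE-hard for every $\gamma<1$, and PSPACE-complete for $1/2<\gamma<1$ and large $T$. The same holds for every fixed rational polyhedral cone constraint other than the origin and the whole space. A factor $e^{\varepsilon T}$, on the other hand, is attainable for large $T$ in quasi-polynomial time. Unless the polynomial hierarchy collapses, policies computed by polynomial-size circuits cannot always come within $\exp(T^\gamma)$ of the optimum, however they are trained. The proofs rest on a formula that identifies the frontier, to exponential order, with the value of a dynamic persuasion problem. Finally, for one stock driven by linear Gaussian factors with known time-dependent coefficients, it is PSPACE-hard to tell whether the best no-shorting Sharpe ratio is at most $2^{-T}$ or infinite.
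\end{abstract}

\section{Introduction}

Much of the appeal of the mean--variance (MV) model of \citet{Mar} is that it can be solved. This remains true in continuous time when the market coefficients are known and deterministic. \citet{ZL} obtain the efficient frontier in closed form, and \citet{LZL} show that a ban on short sales adds only a convex quadratic program at each date. For random coefficients, \citet{HZ} characterize the cone-constrained solution by two stochastic Riccati equations, without addressing the cost of solving them.

Expected returns, however, are not known. The Bayesian approach infers them from prices during the investment period; see \citet{KZ} for expected utility, and \citet{XZ} and \citet{DNP} for unconstrained MV. The reinforcement learning (RL) approach trains a parameterized policy on sample paths \citep{WZ,HJZ}, and \citet{CYZ} combine the two. Our starting point is \citet{LWZ}, who bring the no-shorting constraint into RL. They show that a Gaussian policy whose mean is kept nonnegative recovers the constrained optimum, and they learn it by a projected policy gradient method. Related methods have since been developed for regime-switching markets \citep{ZLZ} and for constrained linear--quadratic control \citep{WPLW}. These works raise a basic question. The no-shorting constraint is manageable alone, and so is an unknown opportunity set. Is the problem with both features manageable too?

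We show that in the worst case it is not. We keep the deterministic, time-dependent market price of risk of \citet{LWZ}, take it to be bounded by one and constant on each of $T$ periods, and suppose that it is one of $N\le T$ equally likely candidates. The investor knows the candidates and learns about the true one from prices. With shorting, the frontier is given by a log-concave integral and can be approximated efficiently. Without shorting, approximating it within a factor $\exp(T^\gamma)$ is PSPACE-hard for every $\gamma<1$, already for one stock whose market price of risk takes the values $-1,0,1$. Theorem~\ref{thm:main} proves this for every nontrivial rational polyhedral cone and gives matching upper bounds. Theorem~\ref{thm:policy} shows that the obstruction concerns the representation of policies as well as their computation: unless the polynomial hierarchy collapses, near-optimal actor networks of polynomial size and precision need not exist. Theorem~\ref{thm:gauss} treats linear Gaussian factor markets with time-dependent coefficients. There it is PSPACE-hard to distinguish a negligible no-shorting Sharpe ratio from an infinite one, even when the model is known.

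The tool is an auxiliary problem in which beliefs are randomized. An adversary chooses a martingale of beliefs about the candidates and pays an explicit running cost. Theorem~\ref{thm:formula} shows that its least expected cost equals $\log(1+\SR^2)$ up to $O(\sqrt T\log(eN))$, where $\SR$ is the best Sharpe ratio, and constructs a policy with this guarantee. The cost is convex in the belief along directions in which the investor may trade, and concave along forbidden ones. Both kinds of direction are present under a nontrivial constraint. Together they generate all quadratic forms, which suffices to make the martingale simulate an interactive proof.

Several ingredients are borrowed. Convexification over beliefs is due to \citet{AM} and underlies Bayesian persuasion \citep{KG}. Our auxiliary problem has the form found by \citet{CR} for games with incomplete information. The policy in Theorem~\ref{thm:formula} uses a regularized potential of the kind familiar from online learning \citep{CL}. The reduction starts from games against nature \citep{Pap}, with the gap supplied by \citet{Sha}. Hardness of other persuasion problems is proved by \citet{Dug} and \citet{GMRS}. The closest PSPACE-hardness results concern partially observed Markov decision processes \citep{PT}, stochastic programs with decision-dependent probabilities \citep{DS}, and compound options \citep{BP}. Static MV becomes NP-hard under nonconvex restrictions such as cardinality constraints; see, e.g., \citet{Gon}. Our problem, in contrast, is convex, has a scalar controlled state, and has decisions that affect neither prices nor information.

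These results do not contradict the success of the algorithm of \citet{LWZ}. That algorithm draws many paths from one and the same deterministic opportunity set, which in our model would reveal the true candidate. We study what happens when this is impossible, because there is only one history or because the opportunity set is drawn afresh in each episode. Our statements concern the worst case, and the hard markets have long horizons.

Section~2 formulates the target and auxiliary problems. Section~3 relates them and proves that the auxiliary problem is hard. Section~4 derives the complexity of frontiers and policies, Section~5 treats Gaussian factors, and Section~6 concludes. The Appendix states the results that we quote.

\section{Problem Formulation}

\subsection{Notation}

We use the following symbols.
\begin{itemize}
\item $[N]=\{1,\dots,N\}$; $\one_A$ is the indicator vector of $A\subset[N]$, and $\one=\one_{[N]}$.
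\item $\|\cdot\|$, $\|\cdot\|_1$, $\|\cdot\|_\infty$ are the Euclidean, $\ell^1$ and maximum norms. Vector inequalities and positive parts $y^+$ are componentwise.
\item $\Delta$ is the simplex of probability vectors $p=(p^1,\dots,p^N)$; $p(A)=\sum_{j\in A}p^j$; and $H(p)=-\sum_jp^j\log p^j\in[0,\log N]$.
\item $\Pi$ is the projection onto a closed convex cone $K\subset\R^m$. Thus $\theta\tp\Pi\theta=\|\Pi\theta\|^2$, and $v\tp\theta\le v\tp\Pi\theta$ for $v\in K$.
\item $\conv f$ is the largest convex minorant of $f$, and $Z$ is a standard Gaussian variable or vector.
\end{itemize}
Period $i$ is the time interval $(i-1,i]$.

\subsection{Mean--Variance Portfolio Selection with Finitely Many Opportunity Sets}

There are $m$ stocks with a known, constant, invertible volatility matrix $\sigma$, and a known interest rate. If $\rho$ is the market price of risk and $W$ the driving Brownian motion, observing prices amounts to observing
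\[
X_t=\int_0^t\rho_s\,ds+W_t .
\]
Let $(\F_t)$ be the augmented filtration of $X$. Discounted dollar holdings $u_t$ generate the discounted wealth $dx_t=v_t\tp dX_t$, where $v_t=\sigma\tp u_t$. No shorting means $v_t\in K=\sigma\tp\R^m_+$, so $K=\R_+$ for one stock. We allow any closed convex cone $K$. A portfolio $v$ is \emph{admissible} if it is progressively measurable, $K$-valued, and $\E\int_0^T\|v_t\|^2dt<\infty$.

A \emph{finite market} consists of integers $T,N\ge1$ and vectors $\rho_i^j\in\R^m$ with $\|\rho^j_i\|\le1$, for $i\in[T]$ and $j\in[N]$. An unobserved index $J$, uniform on $[N]$ and independent of $W$, sets $\rho_t=\rho_i^J$ in period $i$. The \emph{target problem} is
\begin{equation}\label{eq:mv}
\inf_v\ \Var(x_T)\quad\text{subject to}\quad \E x_T=z,\qquad z>x_0 .
\end{equation}
Put $G=\int_0^Tv_t\tp dX_t$, and let $\SR$ be the supremum of $(\E G)^+/\sqrt{\Var G}$ over admissible $v$, with $0/0=0$. Admissible portfolios form a cone, so the value of \eqref{eq:mv} is $(z-x_0)^2/\SR^2$. Define
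\begin{equation}\label{eq:P}
Y_t=1-\int_0^tv_s\tp dX_s,\qquad P=\inf_v\E Y_T^2 .
\end{equation}
For a multiplier $w>x_0$, the usual Lagrangian problem $\inf_v\E(x_T-w)^2$ has value $(w-x_0)^2P$. Minimizing $\E(1-cG)^2$ over $c\ge0$ gives $1/P=1+\SR^2$. The frontier is therefore determined by the \emph{frontier exponent}
\[
\mathcal E=\log(1+\SR^2)=-\log P ,
\]
and approximating the frontier within a given factor will mean approximating $1+\SR^2$ within that factor. Replacing the average over $j$ in \eqref{eq:P} by the maximum changes $\mathcal E$ by at most $\log N$. Our hardness results for finite markets thus apply to that prior-free criterion as well.

Let $\Q$ be the equivalent measure on $\F_T$ under which $X$ is a Brownian motion, and set
\[
\xi_i=X_i-X_{i-1},\qquad y_i^j=\sum_{l\le i}\Bigl((\rho_l^j)\tp\xi_l-\tfrac12\|\rho_l^j\|^2\Bigr),\qquad \Lambda=\frac1N\sum_je^{y_T^j}.
\]
Then $y_i\in\R^N$ is the vector of log-likelihoods, and $\E Y_T^2=\E_\Q[\Lambda Y_T^2]$.

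\subsection{An Auxiliary Problem with Randomized Beliefs}

For continuous functions $f_1,\dots,f_n$ on $\Delta$, define
\begin{equation}\label{eq:M}
\M(f_1,\dots,f_n)=\inf\ \E\sum_{i=1}^nf_i(p_i).
\end{equation}
The infimum is over all $\Delta$-valued martingales $(p_1,\dots,p_n)$ on finite probability spaces, and the law of $p_1$ is free. Put
\begin{equation}\label{eq:dp}
g_n=0,\qquad g_{i-1}=\conv(f_i+g_i).
\end{equation}
By Carath\'eodory's theorem and compactness, each $g_i$ is bounded, convex and lower semicontinuous, and $g_{i-1}(p)$ is attained by splitting $p$ into a convex combination of at most $N+1$ points. Jensen's inequality gives $\M\ge\min_\Delta g_0$, and successive optimal splittings give equality. In particular, the infimum in \eqref{eq:M} is attained.

For a finite market, let $\bar\rho_i(p)=\sum_jp^j\rho_i^j$ and
\begin{equation}\label{eq:c}
c_i(p)=\frac12\sum_jp^j\|\rho_i^j-\bar\rho_i(p)\|^2+\|\Pi\bar\rho_i(p)\|^2 .
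\end{equation}
The \emph{auxiliary problem} is to find $\V=\M(c_1,\dots,c_T)$. In Sections 3 and 4, $g_i$ denotes the functions \eqref{eq:dp} for these costs.

\section{Analyzing the Auxiliary Problem}

\subsection{Relation to the Target Problem}

We begin with two standard facts. The first is the bound of \citet{LZL} for a known drift, in conditional form.

\begin{lemma}\label{lem:known}
Suppose that, under some probability measure with expectation $\E'$, the process $X$ is in period $i$ a Brownian motion with an $\F_{i-1}$-measurable drift $\theta$. If $v$ is $K$-valued and $\E'[\int_{i-1}^i\|v_t\|^2dt\mid\F_{i-1}]<\infty$ a.s., then
\[
\E'[(Y_i^+)^2\mid\F_{i-1}]\ge e^{-\|\Pi\theta\|^2}(Y_{i-1}^+)^2 .
\]
\end{lemma}

\begin{proof}
Restricting to sets in $\F_{i-1}$, we may assume that $\theta$, $Y_{i-1}$ and the conditional expectation in the hypothesis are bounded. The supremum of $Y_t^2$ over the period is then integrable. By the It\^o--Tanaka formula, $(Y_t^+)^2$ has drift
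\[
1_{\{Y_t>0\}}\bigl(\|v_t\|^2-2Y_tv_t\tp\theta\bigr)\ge-\|\Pi\theta\|^2(Y_t^+)^2 .
\]
Hence $e^{t\|\Pi\theta\|^2}(Y_t^+)^2$ is a submartingale on this period.
\end{proof}

\begin{lemma}\label{lem:smooth}
Let $D\subset\R^N$ be closed and convex. Let $f:D\to\R$ be lower semicontinuous and $\kappa$-strongly convex for a norm $|\cdot|$ with dual norm $|\cdot|_*$. Then $\Phi(y)=\max_{p\in D}[p\tp y-f(p)]$ has a unique maximizer $p(y)$, which is continuous in $y$, and
\[
\Phi(y+\delta)\le\Phi(y)+p(y)\tp\delta+|\delta|_*^2/(2\kappa).
\]
\end{lemma}

\begin{proof}
Strong convexity gives existence, uniqueness, and $q\tp y-f(q)\le\Phi(y)-\frac\kappa2|q-p(y)|^2$ for $q\in D$. Add $q\tp\delta$ and maximize over $q$. Using the same inequality at two points gives $\kappa|p(y)-p(y')|\le|y-y'|_*$.
\end{proof}

By Pinsker's inequality, $-H$ is $1$-strongly convex on $\Delta$ for $\|\cdot\|_1$. Take $\kappa=4\sqrt T$ and set
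\[
\Phi_i(y)=\max_{p\in\Delta}\bigl[p\tp y-g_i(p)+\kappa H(p)\bigr].
\]
Let $\hat p_i$ be the maximizer in $\Phi_i(y_{i-1})$, and consider the policy
\begin{equation}\label{eq:policy}
v_t=Y_t\,\phi_i\quad\text{in period }i,\qquad \phi_i=\Pi\bar\rho_i(\hat p_i).
\end{equation}
It is admissible because $\phi_i$ is $\F_{i-1}$-measurable, $\|\phi_i\|\le1$ and $Y>0$.

\begin{theorem}\label{thm:formula}
For every finite market and every closed convex cone $K$,
\[
\V-5\sqrt T\log(eN)\ \le\ \mathcal E\ \le\ \V+\log N .
\]
The policy \eqref{eq:policy} satisfies $-\log\E Y_T^2\ge\V-5\sqrt T\log(eN)$.
\end{theorem}

\begin{proof}
\emph{1. The upper bound.} Fix an admissible $v$ and let $F_i=\E_\Q[Y_T^2\max_je^{y_T^j}\mid\F_i]$. We claim that, for each $p\in\Delta$,
\begin{equation}\label{eq:claim}
F_i\ge(Y_i^+)^2\exp\bigl(p\tp y_i-g_i(p)\bigr)\quad\text{a.s.}
\end{equation}
This is clear for $i=T$. Assume it for $i$, fix $p$, and write $\theta=\bar\rho_i(p)$. Then
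\[
p\tp(y_i-y_{i-1})=\theta\tp\xi_i-\tfrac12\|\theta\|^2-\tfrac12\sum_jp^j\|\rho_i^j-\theta\|^2 .
\]
The density $\exp(\theta\tp\xi_i-\frac12\|\theta\|^2)$ gives $X$ the drift $\theta$ in period $i$. It is at most $e^{1/2}\sum_j\exp(y_i^j-y_{i-1}^j)$, and $v$ is square integrable under every candidate, so Lemma~\ref{lem:known} applies. It yields
\[
F_{i-1}\ge(Y_{i-1}^+)^2\exp\bigl(p\tp y_{i-1}-c_i(p)-g_i(p)\bigr).
\]
The weighted geometric mean of these inequalities over an optimal splitting gives \eqref{eq:claim} for $i-1$. Hence $N\E Y_T^2\ge F_0\ge e^{-\min g_0}=e^{-\V}$.

\emph{2. The lower bound.} Use \eqref{eq:policy}, condition on $\F_{i-1}$, and write $p=\hat p_i$, $\delta=y_i-y_{i-1}$ and $\eta=\bar\rho_i(p)-2\phi_i$. We have $\|\eta\|=\|\bar\rho_i(p)\|\le1$ and $Y_i=Y_{i-1}\exp(-\phi_i\tp\xi_i-\frac12\|\phi_i\|^2)$. Therefore
\[
Y_i^2e^{p\tp\delta}=Y_{i-1}^2\,e^{-c_i(p)}\exp\bigl(\eta\tp\xi_i-\tfrac12\|\eta\|^2\bigr).
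\]
Since $g_{i-1}\le c_i+g_i$, we also have $\Phi_i(y_{i-1})-c_i(p)\le\Phi_{i-1}(y_{i-1})$. Lemma~\ref{lem:smooth} now gives
\[
\E_\Q\bigl[Y_i^2e^{\Phi_i(y_i)}\mid\F_{i-1}\bigr]\le Y_{i-1}^2e^{\Phi_{i-1}(y_{i-1})}\,\E'\exp\bigl(\|\delta\|_\infty^2/(2\kappa)\bigr),
\]
where $\xi_i=\eta+Z$ under $\E'$. Here $(\delta^j)^2\le2((\rho^j_i)\tp Z)^2+9/2$. As $\kappa\ge4$, Jensen's inequality bounds the last factor by
\[
e^{9/(4\kappa)}\Bigl(\sum_j\E e^{((\rho_i^j)\tp Z)^2/4}\Bigr)^{4/\kappa}\le e^{9/(4\kappa)}(\sqrt2N)^{4/\kappa}\le(eN)^{4/\kappa}.
\]
Finally, $\Lambda\le e^{\Phi_T(y_T)}$ and $\Phi_0(0)\le-\V+\kappa\log N$. Iterating, we obtain
\[
\log\E Y_T^2\le-\V+\kappa\log N+\frac{4T}\kappa\log(eN)\le-\V+5\sqrt T\log(eN).\qedhere
\]
\end{proof}

To see the role of the constraint, rewrite \eqref{eq:c} as
\begin{equation}\label{eq:split}
c_i(p)=\tfrac12\sum_jp^j\|\rho_i^j\|^2+\tfrac12\|\Pi\bar\rho_i(p)\|^2-\tfrac12\|\bar\rho_i(p)-\Pi\bar\rho_i(p)\|^2 .
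\end{equation}
If $K=\R^m$, the last term vanishes, every $c_i$ is convex, and a constant martingale is optimal. Otherwise the last term is concave and rewards the release of information. Information cannot be taken back, so each release also affects all later convex costs.

\subsection{Hardness of the Auxiliary Problem}

A \emph{signed list} is a sequence $(s_\ell,A_\ell)_{\ell\le L}$ with $s_\ell\in\{-1,1\}$ and $A_\ell\subset[N]$, each set being written as an $N$-bit vector. Its value is
\[
\U=\M\bigl(s_1p(A_1)^2,\dots,s_Lp(A_L)^2\bigr).
\]

\begin{theorem}\label{thm:list}
For every language in PSPACE there is a polynomial-time map from words to signed lists such that $\U\le-1$ for members of the language and $\U\ge1$ for nonmembers.
\end{theorem}

\begin{proof}
\emph{1. A game with a quadratic payoff.} Bits $b_1,\dots,b_n$ are generated in order. Those with index in a set $C$ are fair coin tosses, and the others are chosen by a player who maximizes $\E q(b)$. Formally, $q^{(n)}=q$, and $q^{(k-1)}$ is the average of $q^{(k)}$ over $b_k\in\{0,1\}$ if $k\in C$, and the maximum otherwise. The value is $\val=q^{(0)}$. By (A1) in the Appendix, we can construct such a game, with $q$ computed by a circuit of NAND gates, for which $\val\ge2/3$ for members and $\val\le1/3$ for nonmembers.

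Append one move of the player for each gate. For a gate with input bits $a,a'$ and output bit $o$, the standard penalty \citep{BH}
\[
aa'-2(a+a')(1-o)+3(1-o)
\]
is zero if $o=1-aa'$ and at least one otherwise. Replace the payoff by the bit of the output gate minus the sum of the penalties. An incorrect assignment of the gate bits earns at most zero, so $\val$ is unchanged. We may thus assume that $q$ is a quadratic polynomial with integer coefficients of polynomial magnitude. After adding a dummy move, we may also assume $1\notin C$. Let $B\ge1$ be an integer of polynomial magnitude that bounds $q$ and its first partial derivatives in absolute value on $[0,n]^n$.

\emph{2. From the game to a martingale.} Take $N=2n$ and the linear functions $\alpha_k(p)=np^{2k-1}$ and $\beta_k(p)=np^{2k}$, the superscripts denoting coordinates. With $M=96n^2B^2$, define
\[
d_k=\alpha_k\beta_k+1_{\{k+1\in C\}}(2\alpha_{k+1}-1)^2+1_{\{k=n\}}\sum_{l=1}^n(\alpha_l+\beta_l-1)^2,\qquad
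f_k=Md_k-1_{\{k=n\}}q(\alpha).
\]
We claim that
\begin{equation}\label{eq:game}
-\val-\tfrac16\le\M(f_1,\dots,f_n)\le-\val .
\end{equation}
For the upper bound, let $b$ result from optimal play. Define $p_n$ by $\alpha_k(p_n)=b_k$ and $\beta_k(p_n)=1-b_k$, and put $p_k=\E[p_n\mid b_1,\dots,b_k]$. Then every $d_k(p_k)$ vanishes and $\E q(\alpha(p_n))=\val$.

For the lower bound, take any martingale $(p_k)$, with filtration $(\G_k)$. Let $\varepsilon=(\E\sum_kd_k(p_k))^{1/2}$, and let $b_k$ be the indicator of $\alpha_k(p_k)>\beta_k(p_k)$. We have
\[
|\alpha_k(p_n)-b_k|\le(1-b_k)\alpha_k(p_n)+b_k\beta_k(p_n)+|\alpha_k(p_n)+\beta_k(p_n)-1| .
\]
Given $\G_k$, the first two terms on the right have total conditional mean $\min(\alpha_k(p_k),\beta_k(p_k))\le\sqrt{d_k(p_k)}$. Hence
\begin{equation}\label{eq:round}
\E|\alpha_k(p_n)-b_k|\le2\varepsilon .
\end{equation}
For $k\in C$ we also have $\E|\alpha_k(p_{k-1})-\frac12|\le\varepsilon$, and so $\E\bigl|\E[b_k\mid\G_{k-1}]-\frac12\bigr|\le3\varepsilon$. It follows that
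\[
\E q^{(k)}(b_1,\dots,b_k)\le\E q^{(k-1)}(b_1,\dots,b_{k-1})+6B\varepsilon .
\]
For $k\notin C$ this holds without the error term. Summing over $k$ and using \eqref{eq:round} gives $\E q(\alpha(p_n))\le\val+8nB\varepsilon$. The expected cost is therefore at least $M\varepsilon^2-8nB\varepsilon-\val\ge-\val-\frac16$, which proves \eqref{eq:game}.

Multiply every $f_k$ by $12$ and add $7$ to $f_1$. Then $\M(f)\le-1$ for members and $\M(f)\ge1$ for nonmembers.

\emph{3. From quadratic costs to signed squares.} Using $\sum_jp^j=1$, write $f_k$ as a quadratic form with integer coefficients. Since
\begin{equation}\label{eq:polar}
2p^jp^l=p(\{j,l\})^2-p(\{j\})^2-p(\{l\})^2\qquad(j\ne l),
\end{equation}
each $2f_k$ is a sum of $d$ terms $\pm p(A)^2$. Allowing repetitions and empty sets, we may take $d$ polynomially bounded and independent of $k$. For $k=1,\dots,n$ in turn, run through these $d$ terms in $r=nd$ consecutive cycles. The resulting signed list satisfies
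\begin{equation}\label{eq:cycles}
2r\M(f)-nd\le\U\le2r\M(f).
\end{equation}
The upper bound follows by holding the martingale constant during all cycles belonging to the same $k$.

For the lower bound, take any martingale indexed by the list, and evaluate each term at the first belief of its cycle instead of at its own. Since $\E p_\ell(A)^2$ is nondecreasing in $\ell$ and lies in $[0,1]$, the $r$ occurrences of one term change by at most $1$ in total. The whole expected cost changes by at most $nd$. For each $k$, select the cycle whose first belief has the least expected $f_k$. The selected beliefs form a martingale, so the modified cost is at least $2r\M(f)$. This proves \eqref{eq:cycles}, and hence the theorem.
\end{proof}

\section{Complexity of Portfolio Selection with Unknown Dynamics}

\subsection{Efficient Frontiers}

The input is now a finite market with $N\le T$, given by listing all the rational vectors $\rho_i^j$. Its length is thus at least $NT$. We exclude the cone $K=\{0\}$, for which $\mathcal E=0$.

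\begin{theorem}\label{thm:main}
Fix $m$ and a rational polyhedral cone $K\ne\{0\}$ in $\R^m$.
\begin{enumerate}
\item[(a)] If $K=\R^m$, a randomized algorithm computes $\mathcal E$ within $\varepsilon$ with probability at least $3/4$. It uses a number of real operations (arithmetic, elementary functions and random draws) polynomial in $T$ and $1/\varepsilon$.
\item[(b)] If $K\neq\R^m$, then for every fixed $\gamma\in(0,1)$ it is PSPACE-hard to compute $\mathcal E$ within $T^\gamma$. For one stock without shorting, this holds with all $\rho_i^j\in\{-1,0,1\}$.
\item[(c)] For every $K$, $\mathcal E$ can be computed within $6\sqrt T\log(eN)$ in polynomial space. Hence the problem in (b) is PSPACE-complete when $\gamma>1/2$ and $T$ is restricted to exceed a constant depending on $\gamma$.
\item[(d)] For every $K$ and fixed $\varepsilon\in(0,1)$, $\mathcal E$ can be computed within $\varepsilon T+5\sqrt T\log(eN)$ in time $\exp(O(\varepsilon^{-3}\log^2T))$ times a polynomial in the input length.
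\end{enumerate}
\end{theorem}

\begin{proof}
\emph{1. Proof of (a).} We use the martingale method. For admissible $v$,
\[
\E_\Q\Bigl(\int_0^T\|v_t\|^2dt\Bigr)^{1/2}\le\Bigl(\E\int_0^T\|v_t\|^2dt\Bigr)^{1/2}\bigl(\E_\Q\Lambda^{-1}\bigr)^{1/2}<\infty .
\]
So $\E_\Q Y_T=1$, and the Cauchy--Schwarz inequality gives $\E Y_T^2\cdot\E_\Q\Lambda^{-1}\ge1$. Equality holds for $Y_t=\E_\Q[\Lambda^{-1}\mid\F_t]/\E_\Q\Lambda^{-1}$. The corresponding portfolio is admissible, since $\log\Lambda$ is $1$-Lipschitz in each $\xi_i$ and therefore $\|v_t\|\le Y_t$. Thus
\[
e^{\mathcal E}=(2\pi)^{-mT/2}\int_{\R^{mT}}e^{-f(\xi)}d\xi,\qquad f(\xi)=\tfrac12\|\xi\|^2+\log\Lambda(\xi).
\]
The Hessian of $\log\Lambda$ is the covariance matrix of a random vector of squared norm at most $T$. Hence $I\preceq\nabla^2f\preceq(1+T)I$, and (A2) applies.

\emph{2. Proof of (b).} Choose nonzero rational vectors $e_+\in K$ and $e_-$ in the polar cone of $K$, both of norm at most one. For $K=\R_+$, take $e_\pm=\pm1$. Call period $i$ of type $(\pm,A)$ if $\rho_i^j=e_\pm$ for $j\in A$ and $\rho^j_i=0$ otherwise. By \eqref{eq:split}, its cost is
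\begin{equation}\label{eq:type}
c_i(p)=\tfrac12\|e_\pm\|^2\bigl(p(A)\pm p(A)^2\bigr).
\end{equation}
Let $\lambda$ be a positive integer for which both $\lambda/\|e_\pm\|^2$ are integers. A \emph{block} of type $(\pm,A)$ consists of $\lambda/\|e_\pm\|^2$ consecutive periods of that type. In the list of Theorem~\ref{thm:list}, replace each entry $(s,A)$ by four blocks of types
\begin{equation}\label{eq:four}
(s,A),\quad(s,A),\quad(-,A^c),\quad(+,A^c),
\end{equation}
in this order. We obtain a finite market with $4\lambda L\le T\le C_K\lambda L$, where $C_K$ depends only on $K$.

We claim that $\V=\lambda(L+\U)$. A belief held constant over \eqref{eq:four} costs $\lambda(1+sp(A)^2)$, which proves ``$\le$''. For an arbitrary martingale, the linear terms in these four blocks have total expectation $\lambda$, because $\E p_i$ is constant. The quadratic terms of the last two blocks have nonnegative total expectation, because $\E p_i(A^c)^2$ is nondecreasing. Those of the first two contribute at least $\lambda\min_i\E[sp_i(A)^2]$, the minimum being over their periods. Selecting a minimizing period for each entry gives a martingale indexed by the list, and proves ``$\ge$''.

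Since $\gamma<1$, we can choose $\lambda\ge N$ of polynomial magnitude with $\lambda\ge3T^\gamma+5\sqrt T\log(eN)$. Theorems~\ref{thm:formula} and~\ref{thm:list} give
\begin{equation}\label{eq:gap}
\mathcal E\le\lambda L-3T^\gamma\ \text{ for members},\qquad\mathcal E\ge\lambda L+3T^\gamma\ \text{ for nonmembers}.
\end{equation}

\emph{3. Proof of (c).} By Theorem~\ref{thm:formula}, it suffices to compute $\V$ within $1$. Extend $c_i$ and $g_i$ to $\R_+^N$ by positive homogeneity of degree one. With $\circ$ denoting the componentwise product, \eqref{eq:dp} becomes
\[
g_{i-1}(\pi)=\min\Bigl\{\sum_{l=1}^{N+1}(c_i+g_i)(\pi\circ\vartheta_l):\ \vartheta_l\in\R_+^N,\ \sum_l\vartheta_l=\one\Bigr\}.
\]
Differentiating the homogeneous extension of \eqref{eq:split} shows that $c_i$ is $2$-Lipschitz for $\|\cdot\|_1$. By induction, $g_i$ is $2(T-i)$-Lipschitz.

Restrict the entries of the $\vartheta_l$, and of the initial belief, to multiples of $1/k$. Each level of the recursion then incurs an error of at most $2T(N+1)/k$ per unit of mass, and so does the initial choice. With $k=4T(T+1)(N+1)$, the total error is at most $1/2$. Evaluate the restricted recursion depth first, computing each value of $c_i$ within $(N+1)^{-T-2}$ by quadratic programming. A tree of splittings has at most $2(N+1)^T$ nodes, so this adds at most $1/2$. The depth is $T$, and each level stores polynomially many bits.

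\emph{4. Proof of (d).} Let $k=\lceil1/\varepsilon\rceil$ and $r=\lceil2\varepsilon^{-2}\log N\rceil$. Let $\Omega$ be the set of sequences $\omega=(\omega_1,\dots,\omega_T)$ in $[N]^k$ that change value at most $r$ times, so $|\Omega|\le(TN^k)^{r+1}$. Write $\theta_i(\omega)$ for the average of $\rho_i^j$ over the $k$ entries $j$ of $\omega_i$. Define
\[
\V'=\min\sum_{i=1}^T\E\Bigl[\tfrac12\|\rho_i^{I}-\theta_i(\omega)\|^2+\bigl\|\Pi\,\E[\rho_i^{I}\mid\omega_1,\dots,\omega_i]\bigr\|^2\Bigr],
\]
where the minimum is over all joint laws of $(I,\omega)$ on $[N]\times\Omega$. The first term is linear in the law. The second is a sum of perspectives of the convex function $\|\Pi\cdot\|^2$. The objective is thus convex on a simplex, with partial derivatives $O(T)$. The projected subgradient method finds $\V'$ within $\varepsilon T$ in the stated time. It remains to show that $\V\le\V'\le\V+3\varepsilon T$, after which we replace $\varepsilon$ by $\varepsilon/4$ and apply Theorem~\ref{thm:formula}.

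The conditional laws of $I$ given $\omega_1,\dots,\omega_i$ form a martingale, and a conditional mean minimizes mean squared error. Hence $\V\le\V'$.

Conversely, take an optimal martingale $(p_i)$ and draw $I$ from $p_T$. Put $\tau_0=1$, and let $\tau_{l+1}$ be the first $i>\tau_l$ with $\|p_i-p_{\tau_l}\|_1^2>\varepsilon$, or $\infty$ if there is none. Optional stopping and Pinsker's inequality give
\[
\E H(p_{\tau_l\wedge T})-\E H(p_{\tau_{l+1}\wedge T})=\E\,\mathrm{KL}(p_{\tau_{l+1}\wedge T}\,\|\,p_{\tau_l\wedge T})\ge\tfrac\varepsilon2\,\mathbb P(\tau_{l+1}\le T).
\]
Summing over $l\le r$ yields $\mathbb P(\tau_{r+1}\le T)\le\varepsilon$. At each finite time among $\tau_0,\dots,\tau_r$, use fresh randomness to draw $k$ independent indices from the current belief. Let $\omega_i$ be the most recent draw. Given the path of beliefs, $\|\bar\rho_i(p_i)-\theta_i(\omega)\|^2$ has mean at most $\varepsilon+1/k$ on $\{\tau_{r+1}>T\}$, and it never exceeds $4$. The conditional law of $I$ given the beliefs and draws up to time $i$ is $p_i$. So the expected first term of the objective exceeds that of $c_i(p_i)$ by at most $3\varepsilon$. By Jensen's inequality, the expected second term is at most $\E\|\Pi\bar\rho_i(p_i)\|^2$.
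\end{proof}

Part (d) shows that $T^\gamma$ in (b) cannot be replaced by $\varepsilon T$ for large $T$, unless every problem in PSPACE has a quasi-polynomial algorithm. Note also that in the hard one-stock markets, the investor always knows whether the current risk premium is nonnegative or nonpositive.

With many stocks, hardness survives even in the classical model of an unknown constant drift.

\begin{corollary}\label{cor:const}
Let $K=\R^m_+$, with $m$ part of the input, and let $\rho_i^j$ be independent of $i$. For every fixed $\gamma\in(0,1)$, computing $\mathcal E$ within $T^\gamma$ is NP-hard.
\end{corollary}

\begin{proof}
All the $c_i$ equal one function $c$, so $\V=T\min_\Delta c$. Moreover, $c$ is a sum of one-stock costs. Let $\Gamma$ be the adjacency matrix of a graph on $[N]$ with independence number $\alpha$. By \eqref{eq:polar}, $p\tp(I+\Gamma)p$ is a sum of $L=O(N^2)$ signed squares. For each of them, introduce four stocks of the types \eqref{eq:four}, with $e_\pm=\pm1/m$ and $m=4L$. By \eqref{eq:type}, $c(p)=m^{-2}(L+p\tp(I+\Gamma)p)$. Hence (A3) gives $\V=Tm^{-2}(L+1/\alpha)$. Distinct values of $1/\alpha$ differ by at least $N^{-2}$. For polynomially large $T$, Theorem~\ref{thm:formula} shows that the approximation determines $\alpha$.
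\end{proof}

\subsection{Parameterized Policies}

An RL algorithm need not compute the frontier. It only has to return a good policy, usually represented by a network. We now show that a good policy of moderate size may not exist.

Consider one stock without shorting. A \emph{circuit policy of size $s$} consists of positive integers $k,b\le s$ and a Boolean circuit with at most $s$ gates. At each date $t_l=l/k$, the circuit receives $l$ and all past increments of $X$ on this grid, clipped to $[-2^b,2^b]$ and rounded down to multiples of $2^{-b}$. It returns a multiple $\phi_l\in[0,s]$ of $2^{-b}$, and the portfolio is $v_t=\phi_lY_t$ on $(t_l,t_{l+1}]$.

In the original variables, the holding is proportional to $\phi_l(w-x_t)$, as in \citet{LWZ}, but $\phi_l$ may now depend on the whole history. Feedforward and recurrent networks of polynomial size and precision give circuit policies of polynomial size. Apart from rounding and the bound on gates, \eqref{eq:policy} has this form with $k=1$ and $\phi_l\le1$.

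\begin{theorem}\label{thm:policy}
Fix $\gamma\in(0,1)$ and a polynomial $s(\cdot)$. Suppose that every one-stock finite market with $N\le T$ and $\rho_i^j\in\{-1,0,1\}$ has a no-shorting circuit policy of size $s(T)$ with $\E Y_T^2\le e^{T^\gamma}P$. Then $\mathrm{PSPACE}=\Sigma_3^p$; in particular, the polynomial hierarchy collapses.
\end{theorem}

\begin{proof}
Fix a circuit policy of size $s=s(T)$. Let $\zeta\in\R^{kT}$ be the vector of grid increments, and let $\varphi_j$ be its Gaussian density under candidate $j$. Then
\[
\E Y_T^2=\frac1N\sum_j\int\exp\Bigl(-\sum_l\bigl(2\phi_l\zeta_l+\phi_l^2/k\bigr)\Bigr)\varphi_j(\zeta)\,d\zeta .
\]
Since $\V\le T$, Theorem~\ref{thm:formula} gives $\E Y_T^2\ge e^{-T}/N$. Also $\E Y_T^4\le e^{10s^2T}$. By the Cauchy--Schwarz inequality and the Gaussian tail bound, there is an integer $R$ of polynomial magnitude such that at most one percent of $\E Y_T^2$ comes from outside $[-R,R)^{kT}$.

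Divide this box into half-open dyadic cubes of side $2^{-b'}$, with $b'\ge b$ polynomially bounded, so that each integrand varies by at most one percent on each cube. This is possible because all the $\phi_l$ are constant on a cube, and the logarithm of the integrand has polynomially bounded gradient there. That logarithm is itself polynomially bounded on the box. Hence $\E Y_T^2$ is within a factor $1.1$ of a known power of two times a sum, over $j$ and the cubes, of nonnegative integers computable in polynomial time. Such a sum is a \#P function of the market and the policy. By (A4), $\E Y_T^2$ can therefore be estimated within a factor $e$ in polynomial time with a $\Sigma_2^p$ oracle.

Given a word, construct the market in \eqref{eq:gap}, guess a circuit policy of size $s(T)$, and accept if the estimate is at most $e^{-\lambda L}$. For a nonmember, some guess has $\E Y_T^2\le e^{-\lambda L-2T^\gamma}$ and is accepted. For a member, every guess has $\E Y_T^2\ge e^{-\lambda L+3T^\gamma}$ and is rejected. The complement of every PSPACE language thus lies in $\Sigma_3^p$, and PSPACE is closed under complementation.
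\end{proof}

The theorem places no restriction on how the policy is found. It allows unlimited training time, unlimited independent episodes from the market, and any exploration scheme.

\section{A Gaussian Example}

The preceding results concern the relative size of very small variances. We now give a family in which even the crudest information about the Sharpe ratio is hard to obtain. A \emph{Gaussian market} has one stock and a factor process $y_t\in\R^N$ with
\[
\rho_t=h_i\tp y_t,\qquad dy_t=a_i\,dW_t\qquad\text{in period }i\in[T],
\]
where $y_0,a_i,h_i$ are known rational vectors and $W$ is observed. Without constraints, linear Gaussian models lead to Riccati ordinary differential equations, whose solutions may explode \citep{KO}. We take $K=\R_+$, and define $\SR$ over admissible portfolios with square integrable gains. The identity $1+\SR^2=1/P$ remains valid, with $\SR=\infty$ when $P=0$. In this section, $y$, $c_i$, $g_i$ and $\Phi_i$ denote the Gaussian counterparts of the earlier objects.

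\begin{theorem}\label{thm:gauss}
For one-stock Gaussian markets without shorting, it is PSPACE-hard to distinguish $\SR\le2^{-T}$ from $\SR=\infty$.
\end{theorem}

\begin{proof}
\emph{1. The market.} Take the list of Theorem~\ref{thm:list} and let $M=2L^2$. Put $M$ entries $(-1,[N])$ before it and $M$ entries $(1,[N])$ after it; we call these the initial and final padding. Let $L'=L+2M$ and $k=6NL'$. Repeat each entry $k^2$ times, obtaining $(s_i,A_i)_{i\le n}$ with $n=k^2L'$.

Set $T=n+N$ and $y_0=-4n^2\one$. In period $i\le n$, let $a_i=s_i\one_{A_i}/k$ and $\rho_t=0$. After time $n$ the factors are frozen, and $\rho_t=y_n^j$ in period $n+j$. The factors are thus affine functions of past returns.

For $i\le n$, $\pi\in\R_+^N$ and a function $R$ on $\R^N$, define
\[
c_i(\pi)=\tfrac12s_i(a_i\tp\pi)^2,\qquad(\mathcal T_iR)(y)=-s_i\log\E\exp\bigl(-s_iR(y+a_iZ)\bigr).
\]
The operator $\mathcal T_i$ preserves order and commutes with translations and with the addition of constants. It therefore preserves nonnegativity, coordinatewise monotonicity and Lipschitz constants. It maps the function $\pi\tp y$ to $\pi\tp y-c_i(\pi)$.

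\emph{2. If $\U\le-1$, then $P=0$.} Fix $\mu>0$ and put
\[
R_n(y)=\sum_j\max_{0\le\phi\le\mu}(2\phi y^j-\phi^2),\qquad R_{i-1}=\mathcal T_iR_i .
\]
These functions are Lipschitz and nondecreasing. In period $n+j$, hold $v_t=\min((y_n^j)^+,\mu)Y_t$, so that $\E[Y_T^2\mid\F_n]=Y_n^2e^{-R_n(y_n)}$. In a period $i\le n$ with $s_i=1$, hold nothing. In a period with $s_i=-1$, choose $v$ so that
\[
Y_t=Y_{i-1}\,e^{-R_{i-1}(y_{i-1})}\,\E[e^{R_i(y_i)}\mid\F_t].
\]
There $a_i\le0$, so $R_i(y_i)$ is a nonincreasing Lipschitz function of $W_i-W_{i-1}$. Hence $v_t/Y_t$ is nonnegative and bounded. As $\rho$ is Gaussian, the portfolio is admissible. In both kinds of period, $\E[Y_i^2e^{-R_i(y_i)}\mid\F_{i-1}]=Y_{i-1}^2e^{-R_{i-1}(y_{i-1})}$. Thus $P\le e^{-R_0(y_0)}$.

Take an optimal martingale for $\U$, hold it constant over the repetitions and the paddings, and multiply it by $\mu$. The resulting martingale $(\pi_i)$, with filtration $(\G_i)$, has $\E\sum_ic_i(\pi_i)=\mu^2\U/2\le-\mu^2/2$. Put $\pi_0=\E\pi_1$ and let $\G_0$ be trivial. For all $y$,
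\[
R_i(y)\ge\pi_i\tp y-\E\Bigl[\sum_{l>i}c_l(\pi_l)\Bigm|\G_i\Bigr]-\frac{\mu^2}4 .
\]
For $i=n$, take $\phi=\pi_n^j/2$ in the definition of $R_n$. To pass from $i$ to $i-1$, apply $\mathcal T_i$ and condition on $\G_{i-1}$. Therefore $R_0(y_0)\ge\mu^2/4-4n^2\mu$. Letting $\mu\to\infty$ gives $P=0$.

For the rest of the proof, assume $\U\ge1$.

\emph{3. The remaining cost is always nonnegative.} We show that every $\R_+^N$-valued martingale on a finite probability space satisfies
\begin{equation}\label{eq:tail}
\E\sum_{l>i}c_l(\pi_l)\ge0,\qquad0\le i\le n .
\end{equation}
First let $i=0$. Denote the total mass $\one\tp\pi$ by $\mu_0$ in the last period of the initial padding, and by $\mu_*$ in the first period of the final padding. Put $B^2=\E\mu_0^2$ and $D^2=\E(\mu_*-\mu_0)^2=\E\mu_*^2-B^2$, with $B,D\ge0$. If $B=0$ the martingale vanishes, so assume $B>0$.

For each original entry $\ell$, select the repetition with the least expected cost, and write the martingale there as $\mu_\ell p_\ell$ with $p_\ell\in\Delta$. Since the squared mass is a submartingale, twice the expected total cost is at least
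\[
MD^2+\E\sum_{\ell=1}^Ls_\ell\,\mu_\ell^2\,p_\ell(A_\ell)^2 .
\]
Under the probability measure with density $\mu_0\mu_*/B^2$, the process $(p_\ell)$ is a martingale. Hence $\E\sum_\ell s_\ell\mu_0\mu_\ell p_\ell(A_\ell)^2\ge B^2\U\ge B^2$. Moreover, $\E[\mu_\ell|\mu_\ell-\mu_0|]\le(B+D)D$. The last display is therefore at least
\[
MD^2+B^2-L(B+D)D\ge(M-L-L^2/4)D^2\ge0 .
\]
If period $i$ lies in the initial padding, extend the martingale backwards as a constant. The added terms are nonpositive, so \eqref{eq:tail} follows from the case $i=0$. If period $i$ lies between the paddings, twice the remaining cost is at least $(M-L)\E\mu_*^2\ge0$. In the final padding every term is nonnegative.

\emph{4. A quadratic bound.} Redefine $R_n(y)=\|y^+\|^2$ and $R_{i-1}=\mathcal T_iR_i$. Let $g_i$ be the lower semicontinuous hull of the infimum of the left side of \eqref{eq:tail} over martingales with a given mean $\pi\in\R^N_+$. Then $g_i$ is finite, convex and nonnegative, $g_n=0$, and $g_{i-1}\le c_i+g_i$. With $\kappa_i=(1+i/n)/8$, put
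\[
\Phi_i(y)=\max_{\pi\ge0}\bigl[\pi\tp y-g_i(\pi)-\kappa_i\|\pi\|^2\bigr].
\]
We have $\Phi_n=R_n$ and $\Phi_i(y)\le2\|y^+\|^2$. Let $\pi$ be the maximizer at $y$, and write $\beta=a_i\tp\pi$ and $\eta=2N/k^2\le1/4$. Lemma~\ref{lem:smooth} gives $\Phi_i(y+a_iZ)\le\Phi_i(y)+\beta Z+\eta Z^2$. A Gaussian integration then yields
\[
\mathcal T_i\Phi_i(y)\le\Phi_i(y)-\frac{s_i\beta^2}{2(1+2s_i\eta)}+\frac{s_i}2\log(1+2s_i\eta)\le\Phi_i(y)-c_i(\pi)+2\eta\beta^2+1 .
\]
By the choice of $k$, we have $2\eta\beta^2\le4N^2k^{-4}\|\pi\|^2\le(\kappa_i-\kappa_{i-1})\|\pi\|^2$. Hence $\mathcal T_i\Phi_i\le\Phi_{i-1}+1$, and by induction
\begin{equation}\label{eq:quad}
0\le R_i(y)\le2\|y^+\|^2+n .
\end{equation}

\emph{5. The bound at $y_0$.} Let $r_i=\sup\{e^{R_i(y)}:y\le-4n(n-i)\one\}$, so that $r_n=1$. For either sign $s_i$, Jensen's inequality gives $e^{R_{i-1}(y)}\le\E e^{R_i(y+a_iZ)}$. Split this expectation at $|Z|=4n$, and use \eqref{eq:quad} on the tail:
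\[
r_{i-1}\le r_i+e^n\,\E\bigl[e^{Z^2/4};|Z|>4n\bigr]\le r_i+\sqrt2\,e^{n-4n^2}.
\]
Since $n\ge36$ and $T\le2n$, it follows that $e^{R_0(y_0)}\le1+\sqrt2\,ne^{n-4n^2}\le1+4^{-T}$.

\emph{6. Verification.} Let $v\ge0$ be admissible. Lemma~\ref{lem:known}, applied to the last $N$ periods, gives $\E[Y_T^2\mid\F_n]\ge(Y_n^+)^2e^{-R_n(y_n)}$. On $[0,n]$, $Y$ is a square integrable martingale. We claim that
\[
\E\bigl[(Y_i^+)^2e^{-R_i(y_i)}\mid\F_{i-1}\bigr]\ge(Y_{i-1}^+)^2e^{-R_{i-1}(y_{i-1})},\qquad i\le n .
\]
If $s_i=-1$, this follows from $Y_{i-1}^+\le\E[Y_i^+\mid\F_{i-1}]$ and the Cauchy--Schwarz inequality. If $s_i=1$, then $a_i\ge0$ and $R_i$ is nondecreasing. The bounded martingale $\Xi_t=\E[e^{-R_i(y_i)}\mid\F_t]$ therefore satisfies $d\Xi_t=\chi_tdW_t$ with $\chi_t\le0$ in period $i$. The drift of $(Y_t^+)^2\Xi_t$ is
\[
1_{\{Y_t>0\}}v_t^2\,\Xi_t-2Y_t^+v_t\chi_t\ge0 ,
\]
and this product is dominated by the integrable variable $\sup_{t\le n}Y_t^2$. It is thus a submartingale, which proves the claim. We conclude that $P\ge e^{-R_0(y_0)}$, and so $\SR^2\le4^{-T}$.
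\end{proof}

In particular, unless $\mathrm P=\mathrm{PSPACE}$, no polynomial-time algorithm approximates the quantity $P\in[0,1]$ within $1/3$ in these markets. Training data cannot remove this obstacle, since the coefficients are already given.

\section{Conclusions}

A no-shorting constraint and an unknown investment opportunity set are each computationally benign in continuous-time MV portfolio selection. For finitely many time-dependent candidates learned during trading, their combination is PSPACE-hard to approximate, and near-optimal policies have no polynomial-size circuits unless the polynomial hierarchy collapses. The persuasion formula locates the cause in the interplay of convex and concave costs of beliefs. Under these complexity assumptions, polynomial guarantees for constrained MV learning must therefore use further structure, such as repeated sampling from the same deterministic opportunity set. We leave open whether Theorem~\ref{thm:gauss} holds for time-invariant coefficients, and whether the constant-drift problem of Corollary~\ref{cor:const} becomes PSPACE-hard at finer accuracy.

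\small
\begin{thebibliography}{99}
\bibitem[Aumann and Maschler(1995)]{AM} Aumann, R.~J. and Maschler, M. (1995). \emph{Repeated Games with Incomplete Information}. MIT Press.
\bibitem[Boros and Hammer(2002)]{BH} Boros, E. and Hammer, P.~L. (2002). Pseudo-Boolean optimization. \emph{Discrete Appl. Math.} 123, 155--225.
\bibitem[Braverman and Pasricha(2014)]{BP} Braverman, M. and Pasricha, K. (2014). The computational hardness of pricing compound options. \emph{Proc. ITCS}.
\bibitem[Cardaliaguet and Rainer(2009)]{CR} Cardaliaguet, P. and Rainer, C. (2009). On a continuous-time game with incomplete information. \emph{Math. Oper. Res.} 34, 769--794.
\bibitem[Cesa-Bianchi and Lugosi(2006)]{CL} Cesa-Bianchi, N. and Lugosi, G. (2006). \emph{Prediction, Learning, and Games}. Cambridge University Press.
\bibitem[Chen et~al.(2026)]{CYZ} Chen, K., Yu, X. and Zhao, S. (2026). A Bayesian oriented exploration and reinforcement learning in continuous-time mean-variance portfolio optimization. arXiv:2611.10759.
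\bibitem[De~Franco et~al.(2019)]{DNP} De Franco, C., Nicolle, J. and Pham, H. (2019). Bayesian learning for the Markowitz portfolio selection problem. \emph{Int. J. Theor. Appl. Finance} 22. arXiv:1811.06893.
\bibitem[Dughmi(2014)]{Dug} Dughmi, S. (2014). On the hardness of signaling. \emph{Proc. FOCS}.
\bibitem[Dyer and Stougie(2006)]{DS} Dyer, M. and Stougie, L. (2006). Computational complexity of stochastic programming problems. \emph{Math. Program.} 106, 423--432.
\bibitem[Gan et~al.(2021)]{GMRS} Gan, J., Majumdar, R., Radanovic, G. and Singla, A. (2021). Bayesian persuasion in sequential decision-making. arXiv:2106.05137.
\bibitem[Ge et~al.(2020)]{GLL} Ge, R., Lee, H. and Lu, J. (2020). Estimating normalizing constants for log-concave distributions: algorithms and lower bounds. \emph{Proc. STOC}. arXiv:1911.03043.
\bibitem[Goldwasser and Sipser(1986)]{GS} Goldwasser, S. and Sipser, M. (1986). Private coins versus public coins in interactive proof systems. \emph{Proc. STOC}.
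\bibitem[Gondauri(2026)]{Gon} Gondauri, D. (2026). Structural complexity of one-factor sparse portfolio selection: exact algorithms, parameterized hardness, and restricted circuit lower bounds. arXiv:2609.17626.
\bibitem[Hu and Zhou(2005)]{HZ} Hu, Y. and Zhou, X.~Y. (2005). Constrained stochastic LQ control with random coefficients, and application to portfolio selection. \emph{SIAM J. Control Optim.} 44, 444--466.
\bibitem[Huang et~al.(2024)]{HJZ} Huang, Y., Jia, Y. and Zhou, X.~Y. (2024). Mean--variance portfolio selection by continuous-time reinforcement learning: algorithms, regret analysis, and empirical study. arXiv:2412.16175.
\bibitem[Kamenica and Gentzkow(2011)]{KG} Kamenica, E. and Gentzkow, M. (2011). Bayesian persuasion. \emph{Amer. Econ. Rev.} 101, 2590--2615.
\bibitem[Karatzas and Zhao(2001)]{KZ} Karatzas, I. and Zhao, X. (2001). Bayesian adaptive portfolio optimization. In \emph{Option Pricing, Interest Rates and Risk Management}. Cambridge University Press.
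\bibitem[Kim and Omberg(1996)]{KO} Kim, T.~S. and Omberg, E. (1996). Dynamic nonmyopic portfolio behavior. \emph{Rev. Financ. Stud.} 9, 141--161.
\bibitem[Li et~al.(2026)]{LWZ} Li, X., Wang, Y. and Zhou, X.~Y. (2026). Dynamic mean--variance portfolio selection with no-shorting constraints and unknown investment opportunity sets. arXiv:2607.16625.
\bibitem[Li et~al.(2002)]{LZL} Li, X., Zhou, X.~Y. and Lim, A.~E.~B. (2002). Dynamic mean-variance portfolio selection with no-shorting constraints. \emph{SIAM J. Control Optim.} 40, 1540--1555.
\bibitem[Markowitz(1952)]{Mar} Markowitz, H. (1952). Portfolio selection. \emph{J. Finance} 7, 77--91.
\bibitem[Motzkin and Straus(1965)]{MS} Motzkin, T.~S. and Straus, E.~G. (1965). Maxima for graphs and a new proof of a theorem of Tur\'an. \emph{Canad. J. Math.} 17, 533--540.
\bibitem[Papadimitriou(1985)]{Pap} Papadimitriou, C.~H. (1985). Games against nature. \emph{J. Comput. System Sci.} 31, 288--301.
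\bibitem[Papadimitriou and Tsitsiklis(1987)]{PT} Papadimitriou, C.~H. and Tsitsiklis, J.~N. (1987). The complexity of Markov decision processes. \emph{Math. Oper. Res.} 12, 441--450.
\bibitem[Shamir(1992)]{Sha} Shamir, A. (1992). IP = PSPACE. \emph{J. ACM} 39, 869--877.
\bibitem[Stockmeyer(1985)]{Sto} Stockmeyer, L. (1985). On approximation algorithms for \#P. \emph{SIAM J. Comput.} 14, 849--861.
\bibitem[Wang and Zhou(2020)]{WZ} Wang, H. and Zhou, X.~Y. (2020). Continuous-time mean--variance portfolio selection: a reinforcement learning framework. \emph{Math. Finance} 30, 1273--1308.
\bibitem[Wu et~al.(2026)]{WPLW} Wu, W., Pan, Q., Li, X. and Wu, P. (2026). Reinforcement learning for constrained stochastic linear--quadratic control in continuous time. arXiv:2610.34995.
\bibitem[Xiong and Zhou(2007)]{XZ} Xiong, J. and Zhou, X.~Y. (2007). Mean-variance portfolio selection under partial information. \emph{SIAM J. Control Optim.} 46, 156--175.
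\bibitem[Zhang et~al.(2026)]{ZLZ} Zhang, M., Li, X. and Zhang, X. (2026). Continuous-time mean-variance portfolio selection reinforcement learning problems for a Markov regime-switching system with no-shorting constraints. arXiv:2610.32301.
\bibitem[Zhou and Li(2000)]{ZL} Zhou, X.~Y. and Li, D. (2000). Continuous-time mean-variance portfolio selection: a stochastic LQ framework. \emph{Appl. Math. Optim.} 42, 19--33.
\end{thebibliography}
\normalsize

\section*{Appendix}
\appendix
\section{Complexity Classes and Quoted Results}

PSPACE is the class of languages decidable with polynomial memory. It contains the polynomial hierarchy $\mathrm{NP}=\Sigma_1^p\subset\Sigma_2^p\subset\cdots$, where $\Sigma_{k+1}^p$ is NP with a $\Sigma_k^p$ oracle. An approximation problem is PSPACE-hard if every language in PSPACE can be decided in polynomial time from any solution to it. We call it PSPACE-complete if it can, in addition, be solved in polynomial space. A \#P function counts the accepting paths of a nondeterministic polynomial-time machine. We use the following results.

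\begin{enumerate}
\item[(A1)] \citep{Sha,GS} Every language in PSPACE has a public-coin interactive proof. That is, a prover and a fair coin generate polynomially many bits in a prescribed order, and a deterministic polynomial-time test is applied to the word and the transcript. The maximal acceptance probability is at least $2/3$ for members and at most $1/3$ for nonmembers.
\item[(A2)] \citep[Theorem~1.1]{GLL} If $f:\R^d\to\R$ satisfies $I\preceq\nabla^2f\preceq\kappa I$, then $\int e^{-f}$ can be estimated within a factor $1\pm\varepsilon$ with probability at least $3/4$. The number of vector operations and evaluations of $f$ and $\nabla f$ is polynomial in $d$, $\kappa$ and $1/\varepsilon$.
\item[(A3)] \citep{MS} If a graph on $[N]$ has adjacency matrix $\Gamma$ and independence number $\alpha$, then $\min_{p\in\Delta}p\tp(I+\Gamma)p=1/\alpha$.
\item[(A4)] \citep{Sto} Every \#P function can be approximated within a factor $2$ in deterministic polynomial time with a $\Sigma_2^p$ oracle.
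\end{enumerate}

\end{document}
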